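# Deontic Argumentation and the Principle of Permission

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wp-semantics of Governatori and Rotolo can leave an act with neither its performance nor its omission permitted. We determine how far this can be remedied by *refinements*, which keep the acceptance and rejection conditions of that semantics (with one clause corrected) but may reject more arguments. Every theory has a refinement satisfying von Wright's principle of permission, and no stronger rule-independent requirement on obligations and weak permissions is always attainable by refinements. Finding such a refinement is PPAD-complete. When the rules over $n$ atoms are accessed only through queries, it takes $2^{\Theta(n)}$ queries, even if a small constant fraction of the atoms is exempted, whereas $O(n^2)$ queries suffice for the wp-semantics.

## 1 Introduction

People consult a system of norms to learn what they must do and what they may do. Deontic argumentation answers these questions by building arguments from the norms and evaluating their conflicts. Since few acts are expressly authorised, the answer to the second question usually rests on *weak permission*: an act is permitted because the case for prohibiting it fails.

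Governatori and Rotolo [1] observe that grounded and stable semantics can withhold weak permission when two obligations conflict. Their wp-semantics is designed to grant it whenever the premises of both obligations are justified. When the premises remain undecided, however, a subject may be told neither that she may act nor that she may refrain.

We ask how much more can be guaranteed by a semantics that keeps the reasoning principles of [1], and at what cost. One can always guarantee that every act or its omission is weakly permitted (Theorem 1). Among requirements on obligations and weak permissions that do not refer to the rules, this is the strongest attainable one (Theorem 2).

The cost is high. Computing the improved semantics is PPAD-complete, like computing a Nash equilibrium (Theorem 3). For procedures that access the rules only by asking which conclusions a set of premises triggers, we prove an unconditional exponential lower bound, which is tight up to the constant in the exponent (Theorems 4 and 5).

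Section 2 presents the problem informally, and Section 3 recalls the wp-semantics and defines its refinements. Section 4 constructs the improved semantics and proves it optimal. Section 5 contains the lower bounds. Sections 6 and 7 discuss the results and earlier work, and Section 8 concludes.

## 2 Lawful Options in Argumentation

Write ${\sim}l$ for the complement of a literal $l$. The ideal that motivates [1] is

$$\mathsf{perm}_w(l)\text{ is justified}\iff\mathsf{obl}({\sim}l)\text{ is not justified}.\tag{Closure}$$

Contrary obligations should never be justified together. Hence (Closure) entails the *principle of permission* of von Wright [2]:

$$\text{for every atom }a,\quad\mathsf{perm}_w(a)\text{ or }\mathsf{perm}_w(\neg a)\text{ is justified}.\tag{PP}$$

We say that $a$ has a *lawful option* when this disjunction holds. The wp-semantics does not guarantee even this much.

**Example 1.** In the Sea Watch 3 scenario of [1], maritime law requires a rescue and a decree forbids it. Suppose that each source had included a saving clause: one must rescue unless rescuing is forbidden, and one must refrain unless rescuing is obligatory. The norms become

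$$\mathsf{perm}_w(\mathit{rescue})\Rightarrow\mathsf{obl}(\mathit{rescue}),\qquad\mathsf{perm}_w(\neg\mathit{rescue})\Rightarrow\mathsf{obl}(\neg\mathit{rescue}).$$

Neither weak permission can be accepted before an obligation is rejected, and neither obligation can be rejected before a weak permission is decided. The wp-extension is empty, so the captain has no lawful option.

It is not enough to add the missing permissions afterwards. Weak permissions are premises of norms, so granting one can trigger a prohibition of that act, or of another act that was just declared permitted. It is therefore unclear whether lawful options can always be chosen for all acts together.

## 3 The wp-Semantics and Its Refinements

Fix $n$ atoms. The set $K$ of *statements* consists of $l$, $\mathsf{obl}(l)$, $\mathsf{perm}(l)$ and $\mathsf{perm}_w(l)$ for all literals $l$. The $6n$ statements that are not weak permissions are *ordinary*. The unordered pairs

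$$\{l,{\sim}l\},\qquad\{\mathsf{obl}(l),\mathsf{obl}({\sim}l)\},\qquad\{\mathsf{obl}(l),\mathsf{perm}({\sim}l)\}$$

are the pairs of *opposite* statements.

A *Deontic Argumentation Theory* has a set of literals as its facts and a finite set of rules. Each rule has a set of statements as its body and an ordinary statement as its head. Let $N$ contain these rules, a rule with empty body for each fact, and all rules $\mathsf{obl}(l)\Rightarrow\mathsf{perm}(l)$. The following restates Definitions 2 and 3 of [1].

**Definition 1 (Argument and Attack).** Each $\mathsf{perm}_w(l)$ is an *imaginary* argument for itself. If $a_1,\dots,a_k\Rightarrow c$ is in $N$ and each $A_i$ is an argument for $a_i$, then $A_1,\dots,A_k\Rightarrow c$ is a *natural* argument for $c$. Its subarguments are itself and the subarguments of the $A_i$. Arguments are finite.

An argument *attacks* the imaginary argument $\mathsf{perm}_w(l)$ if its conclusion is $\mathsf{obl}({\sim}l)$. It attacks a natural argument $B$ if its conclusion is opposite to that of a subargument of $B$.

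A set of arguments *supports* $A$ if it contains all proper subarguments of $A$. It *discards* $A$ if it contains at least one of them.

**Definition 2 (wp-Semantics).** For sets of arguments $J$ and $R$, the set $\mathrm{Acc}(J,R)$ consists of

1. the imaginary arguments whose attackers are all in $R$;
2. the natural arguments supported by $J$ whose attackers are all discarded by $R$.

The set $\mathrm{Rej}(J,R)$ consists of

1. the imaginary arguments with an attacker in $J$;
2. the natural arguments that are discarded by $R$ or attacked by an argument supported by $J$.

Let $J_0=R_0=\emptyset$, $J_{k+1}=\mathrm{Acc}(J_k,R_k)$ and $R_{k+1}=\mathrm{Rej}(J_k,R_k)$. The *wp-extension* is $(\bigcup_kJ_k,\bigcup_kR_k)$.

We have made one correction. Definition 11 of [1] lets a natural argument disregard any attacker that is itself in $R$. For the rules $\Rightarrow\mathsf{obl}(a)$ and $\Rightarrow\mathsf{obl}(\neg a)$, all natural arguments are rejected at stage one. Both obligations would then be accepted at stage two, contrary to Theorem 3 of [1]. We require instead that a *proper subargument* of the attacker be in $R$.

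We have also omitted two shortcuts, which concern undercut attackers and attackers about to be rejected. They anticipate $R$ by one stage and do not change the unions.

**Definition 3 (Refinement).** A *refinement* is a pair $(J,R)$ of disjoint sets of arguments such that

$$J=\mathrm{Acc}(J,R)\qquad\text{and}\qquad R\supseteq\mathrm{Rej}(J,R).$$

Its *justified conclusions* are the conclusions of the arguments in $J$.

Thus a refinement may reject additional arguments, but it must accept exactly what then becomes acceptable. Refinements have the properties sought in Theorems 3 and 4 of [1].

**Lemma 1.** *Every refinement $(J,R)$ contains the wp-extension componentwise. The set $J$ is conflict-free and closed under subarguments. If $J$ supports arguments for $\mathsf{obl}(l)$ and for $\mathsf{obl}({\sim}l)$, then $\mathsf{perm}_w(l),\mathsf{perm}_w({\sim}l)\in J$.*

*Proof.* The inclusion follows by induction, since $\mathrm{Acc}$ and $\mathrm{Rej}$ are monotone. Members of $J$ are supported by $J$. This gives closure under subarguments, and it puts everything they attack in $R$, hence outside $J$. In the last claim, every argument for either obligation has a supported attacker and so lies in $R$. Both imaginary arguments are then acceptable. ∎

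Our negative results use only three consequences of Definition 3. Call $\mathsf{obl}(l)$ and $\mathsf{perm}_w({\sim}l)$ *duals* of each other, and write $b^*$ for the dual of $b$. A set $Y\subseteq K$ *blocks* a rule if it contains the dual of one of its premises. A theory is *prescriptive* if it has no facts and all its rules have obligations as heads.

**Definition 4 (Adequate Set).** A set $Y\subseteq K$ is *adequate* for a prescriptive theory if:

- **(Consistency)** $Y$ contains no pair of duals.
- **(Legality)** If $Y$ blocks all rules for $\mathsf{obl}({\sim}l)$, then $\mathsf{perm}_w(l)\in Y$.
- **(Detachment)** If $Y$ blocks all rules for $\mathsf{obl}({\sim}l)$ and contains the body of a rule for $\mathsf{obl}(l)$, then $\mathsf{obl}(l)\in Y$.

**Lemma 2.** *The set $Y$ of justified conclusions of a refinement of a prescriptive theory is adequate.*

*Proof.* By the two clauses for imaginary arguments, $b^*\in Y$ implies that every argument for $b$ is in $R$. This gives Consistency. It also shows that an argument ending in a blocked rule is discarded, and hence is in $R$. This gives Legality.

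For Detachment, apply the rule to justified arguments for its premises. The resulting argument $A$ is supported by $J$. Attackers of its natural proper subarguments are discarded, because those subarguments are acceptable. Any other attacker of $A$ either ends in a blocked rule for $\mathsf{obl}({\sim}l)$ or derives $\mathsf{perm}({\sim}l)$ from such an argument. It is discarded too, so $A\in J$. ∎

**Example 2.** Suppose that the only rule of a prescriptive theory with $b$ in its head is

$$\mathsf{perm}_w(\neg b)\Rightarrow\mathsf{obl}(b).$$

An adequate set contains $\mathsf{perm}_w(b)$ by Legality. If it contains $\mathsf{perm}_w(\neg b)$, then it contains $\mathsf{obl}(b)$ by Detachment, and the converse holds by Legality. By Consistency it contains neither. So no refinement satisfies (Closure).

Now let the other rules be $\mathsf{perm}_w(\neg b)\Rightarrow\mathsf{obl}(a)$ and $\mathsf{perm}_w(\neg b)\Rightarrow\mathsf{obl}(\neg a)$. In a refinement with $R=\mathrm{Rej}(J,R)$, their common premise is in neither $J$ nor $R$. Neither obligation is then rejected, and $a$ has no lawful option. Thus (PP) cannot be secured merely by choosing another fixed point of Definition 2.

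## 4 A Semantics for the Principle of Permission

A theory can have infinitely many arguments, so we first describe refinements by finite objects. For $X\subseteq K$, let $N(X)$ be the set of heads of the rules in $N$ whose bodies lie in $X$. Let $S(X)$ be the set of conclusions of natural arguments whose proper subarguments all have their conclusions in $X$. If $W$ is the set of weak permissions, then $S(X)=S_{6n}$, where

$$S_0=\emptyset,\qquad S_{k+1}=N\big(X\cap(S_k\cup W)\big).\tag{1}$$

**Definition 5 (Assessment).** For $Y,Z\subseteq K$, define $\Gamma(Y,Z)=(Y',Z')$ as follows, where $c$ is ordinary:

- $c\in Y'$ iff $c\in S(Y)$ and no opposite of $c$ is in $S(K\setminus Z)$;
- $c\in Z'$ iff $c\notin S(K\setminus Z)$ or some opposite of $c$ is in $S(Y)$;
- $\mathsf{perm}_w(l)\in Y'$ iff $\mathsf{obl}({\sim}l)\in Z$;
- $\mathsf{perm}_w(l)\in Z'$ iff $\mathsf{obl}({\sim}l)\in Y$.

An *assessment* is a pair $(Y,Z)$ of disjoint sets with $Y=Y'$ and $Z\supseteq Z'$.

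The operator $\Gamma$ is monotone in both components.

**Lemma 3.** *Let $(Y,Z)$ be an assessment. Let $J$ consist of the arguments all of whose subarguments have conclusions in $Y$, and $R$ of those with a subargument whose conclusion is in $Z$. Then $(J,R)$ is a refinement, and its set of justified conclusions is $Y$.*

*Proof.* The sets $J$ and $R$ are disjoint. The natural arguments supported by $J$ have exactly the conclusions $S(Y)$, and those not discarded by $R$ have exactly the conclusions $S(K\setminus Z)$. In particular, every member of $Y=Y'$ has an argument in $J$.

An imaginary argument $\mathsf{perm}_w(l)$ is in $J$ iff $\mathsf{obl}({\sim}l)\in Z$. In that case all its attackers are in $R$. Otherwise $Z\supseteq Z'$ gives $\mathsf{obl}({\sim}l)\in S(K\setminus Z)$, and a witness to this is an attacker outside $R$.

A natural argument in $J$ is supported. Its attackers are discarded, since the conclusions of its subarguments lie in $Y'$. Conversely, a supported natural argument whose attackers are discarded has its conclusion in $Y'=Y$, so it is in $J$. Hence $J=\mathrm{Acc}(J,R)$.

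Finally, let $A\in\mathrm{Rej}(J,R)$. If $A$ is imaginary, its conclusion is in $Z'$. If $A$ is natural, then either it is discarded or one of its subarguments has a conclusion with an opposite in $S(Y)$. In every case $A\in R$. ∎

We can now construct the improved semantics. A *renaming* is a permutation of the literals that commutes with ${\sim}$. It may exchange an act with its omission.

**Theorem 1.** *Every Deontic Argumentation Theory has an assessment whose refinement $(J,R)$ satisfies (PP). These refinements can be chosen so that:*

1. *every argument in $R\setminus\mathrm{Rej}(J,R)$ is natural, and its conclusion is opposite to that of an argument that $R$ does not discard;*
2. *the choice commutes with all renamings of theories.*

*Proof.* Let $v\in[0,1]^K$ and let $c$ be ordinary. Writing $C(B)$ for the conclusion of $B$, put

$$s_v(c)=\max_{A\,:\,C(A)=c}\ \min\{v(C(B)):B\text{ is a proper subargument of }A\},$$

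with $\min\emptyset=1$ and $\max\emptyset=0$. Only finitely many sets of conclusions occur, so $s_v(c)$ is continuous in $v$. Let $t_v(c)$ be the largest value of $s_v$ on an opposite of $c$. Define

$$\Phi(v)(c)=\max\{0,\,s_v(c)-t_v(c)\},\qquad\Phi(v)(\mathsf{perm}_w(l))=1-v(\mathsf{obl}({\sim}l)).$$

By Brouwer's theorem, $\Phi$ has a fixed point $v$. Let $Y=v^{-1}(1)$ and $Z=v^{-1}(0)$. Then

$$s_v(c)=1\iff c\in S(Y),\qquad s_v(c)>0\iff c\in S(K\setminus Z).$$

We have $v(c)=1$ iff $s_v(c)=1$ and $t_v(c)=0$. We have $v(c)=0$ whenever $s_v(c)=0$ or $t_v(c)=1$. Together with the equation for weak permissions, this shows that $(Y,Z)$ is an assessment.

For each atom, choose its literal $l$ so that $s_v(\mathsf{obl}({\sim}l))\le s_v(\mathsf{obl}(l))$. Then $v(\mathsf{obl}({\sim}l))=0$, so $\mathsf{perm}_w(l)\in Y$. This proves (PP).

For item 1, let $A\in R\setminus\mathrm{Rej}(J,R)$. An imaginary argument of value $0$ has an attacker in $J$, so $A$ is natural. Since $A$ is not discarded, its conclusion $c$ satisfies $v(c)=0<s_v(c)$. Hence $t_v(c)>0$, as required.

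For item 2, consider the vectors $v$ invariant under all renamings that fix the theory. They form a non-empty compact convex set that $\Phi$ maps into itself, so we may take the fixed point there. Do this for one theory in each class of theories related by renamings, and transport the result to the others. By invariance, the result does not depend on the renaming used. ∎

In Example 1, exchanging $\mathit{rescue}$ and $\neg\mathit{rescue}$ fixes the theory. Theorem 1 therefore makes both courses of action weakly permitted.

We next show that (PP) cannot be strengthened. The *position* of an atom $a$ is the set of justified statements among $\mathsf{obl}(a)$, $\mathsf{obl}(\neg a)$, $\mathsf{perm}_w(a)$ and $\mathsf{perm}_w(\neg a)$.

If $\mathsf{obl}(l)$ is justified in a refinement, then all arguments for $\mathsf{obl}({\sim}l)$ are discarded, so $\mathsf{perm}_w(l)$ is justified. By conflict-freeness, $\mathsf{obl}({\sim}l)$ and $\mathsf{perm}_w({\sim}l)$ are not. The only possible non-empty positions are therefore the following five, where $l\in\{a,\neg a\}$:

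$$\{\mathsf{obl}(l),\mathsf{perm}_w(l)\},\qquad\{\mathsf{perm}_w(l)\},\qquad\{\mathsf{perm}_w(a),\mathsf{perm}_w(\neg a)\}.$$

A *profile* assigns to each atom one of these positions or the empty one. A *requirement* is any set of profiles, so it may relate different atoms. (PP) is the requirement that no position be empty.

**Theorem 2.** *Let $\mathcal Q$ be a requirement. Every theory over the given atoms has a refinement with profile in $\mathcal Q$ if and only if $\mathcal Q$ contains all $5^n$ profiles that satisfy (PP).*

*Proof.* Sufficiency is Theorem 1. For necessity, take a profile with no empty position. For each atom use the rule $\Rightarrow\mathsf{obl}(l)$, the rule $\mathsf{perm}_w({\sim}l)\Rightarrow\mathsf{obl}(l)$, or no rule, according as its position is of the first, second or third kind above. By Lemma 2 and Example 2, every refinement of this theory has the given profile. ∎

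## 5 Lower Bounds for the Principle of Permission

Theorem 1 relies on Brouwer's theorem, where [1] needs only a monotone iteration. We first show that this reflects the complexity of the problem. The class PPAD consists of the search problems reducible to finding an approximate Brouwer fixed point.

An instance of *Pure-Circuit* [3] is a set of nodes, each of which is the output of exactly one gate. The task is to find an assignment $x$ of values in $\{0,1,\bot\}$ that satisfies all gates. There are two kinds of gate.

- A NOR gate has inputs $u,v$ and output $w$. If $x[u]=x[v]=0$, then $x[w]=1$. If either input is $1$, then $x[w]=0$.
- A PURIFY gate has input $u$ and outputs $v,w$. At least one output differs from $\bot$. If $x[u]\ne\bot$, then $x[v]=x[w]=x[u]$.

Pure-Circuit is PPAD-complete [3, Theorem 2.1].

**Theorem 3.** *Given a theory, finding an assessment whose refinement satisfies (PP) is PPAD-complete. It is PPAD-hard even to find an adequate set satisfying (PP), for prescriptive theories with at most one rule per head and at most two premises per rule.*

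*Proof.* Computing an exact fixed point of a self-map of the unit cube is in PPAD when the map is given by a circuit over $+,-,\max,\min$ and rational constants [4]. We give such a circuit for $\Phi$.

Put $s^k(b)=1$ for weak permissions $b$. For ordinary $c$, put $s^0(c)=0$ and

$$s^{k+1}(c)=\max_{(X\Rightarrow c)\in N}\ \min_{b\in X}\ \min\{v(b),s^k(b)\}.$$

For every $\theta\in(0,1]$, the ordinary statements with $s^k\ge\theta$ form the set $S_k$ of (1) for $\{b:v(b)\ge\theta\}$. Hence $s^{6n}=s_v$, and $\Phi$ has a circuit of polynomial size. The proof of Theorem 1 turns any fixed point into the required assessment.

For hardness, take one atom $a_g$ for each gate $g$. Represent each node $u$ by a statement $\hat u$, determined by the gate of which $u$ is an output.

| Gate $g$ | Statements for its outputs | Rules |
|---|---|---|
| NOR | $\hat w=\mathsf{obl}(a_g)$ | $\hat u^*,\hat v^*\Rightarrow\mathsf{obl}(a_g)$ |
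| PURIFY | $\hat v=\mathsf{obl}(a_g)$, $\hat w=\mathsf{perm}_w(a_g)$ | $\hat u\Rightarrow\mathsf{obl}(a_g)$ and $\hat u^*\Rightarrow\mathsf{obl}(\neg a_g)$ |

Let $Y$ be adequate and satisfy (PP). Set $x[u]=1$ if $\hat u\in Y$, set $x[u]=0$ if $\hat u^*\in Y$, and set $x[u]=\bot$ otherwise. This is well defined by Consistency.

At a NOR gate, two inputs $0$ give output $1$ by Detachment. An input $1$ blocks the rule and gives output $0$ by Legality.

At a PURIFY gate, input $1$ triggers the first rule and blocks the second. So $\mathsf{obl}(a_g),\mathsf{perm}_w(a_g)\in Y$, and both outputs are $1$. Likewise, input $0$ gives $\mathsf{obl}(\neg a_g),\mathsf{perm}_w(\neg a_g)\in Y$, and both outputs are $0$. Finally, a lawful option for $a_g$ means that $x[w]=1$ or $x[v]=0$. ∎

We now turn to an unconditional bound. A *query* submits any set $X\subseteq K$, consistent or not, and receives $N(X)$. A single query thus applies all the rules at once, however many there are. A procedure knows the atoms, learns about the theory only through queries, and is not charged for other computation.

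**Theorem 4.** *The wp-justified conclusions can be computed with $O(n^2)$ queries. An assessment whose refinement satisfies (PP) can be computed with $O(n^22^n)$ queries.*

*Proof.* By (1), evaluating $\Gamma$ takes $O(n)$ queries. Its least fixed point $(Y_0,Z_0)$ is reached in $O(n)$ rounds. This pair lies below the assessment of Theorem 1, so it is disjoint and is itself an assessment. By Lemmas 1 and 3, $Y_0$ contains the wp-justified conclusions.

For the converse, let $Y$ be the set of wp-justified conclusions. Let $Z$ be the set of statements all of whose arguments lie in a single $R_k$. Since $K$ is finite, one $k$ serves for all of $Z$. Each member of $S(Y)$ has an argument supported at a finite stage, obtained by applying a rule to justified arguments. Each natural argument with conclusion outside $S(K\setminus Z)$ is discarded by $R_k$.

By Definition 2, these two observations give $Z'\subseteq Z$. They also give $Y'\subseteq Y$, because a supported argument has finitely many proper subarguments, and the attackers of the natural ones are discarded when these are accepted. Hence $(Y_0,Z_0)$ lies below $(Y,Z)$, and $Y_0=Y$.

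For the second claim, try each of the $2^n$ sets $w$ containing one literal for each atom. Compute the least fixed point of

$$(Y,Z)\mapsto\big(Y',\ Z'\cup\{\mathsf{obl}({\sim}l):l\in w\}\big).$$

If it is disjoint, it is an assessment that makes every $l\in w$ weakly permitted. It is disjoint when $w$ consists of literals weakly permitted by the assessment of Theorem 1, since it then lies below that assessment. ∎

The exponential cost cannot be avoided, even if we allow randomisation, ask only for adequacy, and leave some acts without a lawful option.

**Theorem 5.** *There is $\delta>0$ such that the following holds for all large $n$. Suppose that a randomised procedure, on every prescriptive theory over $n$ atoms, returns with probability at least $1/2$ an adequate set in which all but at most $\delta n$ atoms have a lawful option. Then it makes at least $2^{\delta n}$ queries in the worst case.*

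Following the idea of [5] and [6], we hide a long path in a continuous map. We then translate the map into norms.

Let $d$ be large, and write $\|x\|=\frac1d\sum_i|x_i|$ for $x\in\mathbb R^d$. Fix $L=\lfloor e^{d/600}\rfloor$ elements of $\{0,1\}^d$ such that any four of them show each of the 16 bit patterns in at least $d/32$ coordinates. They exist because, by Chernoff's bound, a random choice fails with probability at most $16L^4e^{-d/128}<1$. These elements and $u_0=0$ are the *words*.

The secret is an ordering $u_1,\dots,u_L$ of the non-zero words. A *look-up* of a word returns its predecessor and its successor in $u_0,\dots,u_L$, or reports their absence.

Let $\gamma(j)=u_j$, and extend $\gamma$ linearly between consecutive integers and constantly outside $[0,L]$. Then $\|\gamma(s)-\gamma(t)\|_\infty\le|s-t|$. Put $\kappa=1/64$ and $r=\kappa^2/40$.

**Lemma 4.** *There are an absolute constant $\lambda$, sets $U(x)$ of at most two words for $x\in[0,1]^d$ that do not depend on the ordering, and for each ordering a map $f:[0,1]^d\to[0,1]^d$, such that:*

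1. *$\|f(x)-f(y)\|_\infty\le\lambda\|x-y\|$ for all $x,y$;*
2. *given $x$, six look-ups determine $f(y)$ for all $y$ with $\|x-y\|\le r$;*
3. *if $\|f(x)-x\|\le r/4$, then $u_L\in U(x)$.*

*Proof.* We first show that, for $0\le s\le t\le L$ and $\mu\in[0,1]$,

$$\|\gamma(t)-\mu\gamma(s)\|\ge\kappa\min\{1,t-s\}.\tag{2}$$

Choose an integer $j\ge0$ such that $[s,t]\cap[j,j+1]$ has length $\ell\ge\frac12\min\{1,t-s\}$. The points $\gamma(s)$ and $\gamma(t)$ involve at most four words $u_k$. In at least $d/32$ coordinates, each of these words equals $1$ exactly when $k>j$. In those coordinates $\gamma(t)-\gamma(s)$ equals $\ell$, and multiplying $\gamma(s)$ by $\mu$ can only increase the difference. This proves (2).

Let $D(x)=\min_t\|x-\gamma(t)\|$. When $D(x)\le3r$, let $\tau(x)$ be the mean of $t\in[0,L]$ under the weight

$$\varphi_x(t)=\max\{0,\,4r-\|x-\gamma(t)\|\}.$$

This weight is 1-Lipschitz in $t$ and has maximum at least $r$, so its integral is at least $r^2/2$. Abbreviating $D=D(x)$ and $\tau=\tau(x)$, define

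$$f(x)=\begin{cases}\gamma(\tau+1-2D/r)&\text{if }D\le r,\\(2-D/r)\,\gamma(\tau-1)&\text{if }r\le D\le2r,\\0&\text{if }D\ge2r.\end{cases}$$

Suppose that $D(x)\le3r$ is attained at $t_0\in[0,L]$, and that $\|x-y\|\le r$. For $t\in[0,L]$, inequality (2) gives

$$\|y-\gamma(t)\|\le4r\ \Longrightarrow\ \|\gamma(t)-\gamma(t_0)\|\le8r\ \Longrightarrow\ |t-t_0|\le\kappa/5.\tag{3}$$

In particular, $|\tau(x)-t_0|\le\kappa/5$.

*Item 1.* Take $\lambda=4/r^2+3/r$. The bound is immediate if $\|x-y\|>r$ or if $D(x),D(y)\ge2r$. Otherwise $D(x),D(y)\le3r$.

By (3), the weights $\varphi_x$ and $\varphi_y$ vanish outside an interval of length $1$ centred at $t_0$. They differ pointwise by at most $\|x-y\|$. Write

$$\tau(x)-t_0=\frac{\int(t-t_0)\varphi_x(t)\,dt}{\int\varphi_x(t)\,dt}.$$

Replacing $x$ by $y$ changes the numerator and the denominator by at most $\|x-y\|$ each. Both quotients have absolute value at most $1$, and both denominators are at least $r^2/2$. So $|\tau(x)-\tau(y)|\le4\|x-y\|/r^2$.

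On this region $f=\mu(D)\gamma(\tau+\sigma(D))$, where $\mu$ is $(1/r)$-Lipschitz with values in $[0,1]$ and $\sigma$ is $(2/r)$-Lipschitz. Since $D$ is 1-Lipschitz, item 1 follows.

*Item 2.* Put a word $u$ in $U(x)$ if $x$ is within $3r$ of $\alpha u+(1-\alpha)u'$ for some word $u'\ne u$ and some $\alpha\in[\frac12,1]$. In that case $U(x)\subseteq\{u,u'\}$.

Indeed, let $z\notin\{u,u'\}$ be in $U(x)$ with partner $z'$. In at least $d/32$ coordinates, $z$ differs from all of $u,u',z'$. This also holds if one of these words is $0$. The two combinations differ by at least $1/2$ in those coordinates, so $\kappa\le6r$, which is false.

Look up the words in $U(x)$ and their neighbours. If $D(x)\le3r$ is attained at $t_0$, then $u_j\in U(x)$ for an integer $j$ nearest to $t_0$. The look-ups therefore reveal whether $D(x)\le3r$. If not, $f(y)=0$ for all the points $y$ in question. If so, (3) shows that these values depend only on the part of the path with parameters in $[j-2,j+2]$. That part has been revealed, and the value of $j$ itself is not needed.

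*Item 3.* Let $\|f(x)-x\|\le r/4$. If $f(x)$ lies on the path, then $D\le r/4$. Since $0$ lies on the path, we must have $D<2r$. Hence

$$\|f(x)-\gamma(\tau)\|\le r/4+2r+\kappa/5<\kappa/4.\tag{4}$$

Suppose that $D>r$. If $\tau\ge1$, then (2) with $s=\tau-1$ and $t=\tau$ contradicts (4). If $\tau<1$, then $f(x)=0$ lies on the path, which contradicts $D>r$.

So $D\le r$. Then $f(x)$ lies on the path, $D\le r/4$, and $f(x)=\gamma(\tau+\sigma)$ with $\sigma\ge1/2$. Now (2) and (4) force $L-\tau<1/4$. Thus $t_0>L-1/2$, and $u_L\in U(x)$. ∎

*Proof of Theorem 5.* Put $\varepsilon=r/8$, fix an integer $m\ge(3\lambda+1)/\varepsilon$, and let $d=\lfloor n/m\rfloor$. We use $d$ blocks of atoms $a_{i,1},\dots,a_{i,m}$. The remaining atoms occur in no rule.

For $h\in\{0,\dots,m\}$, let

$$E_i(h)=\{\mathsf{perm}_w(\neg a_{i,k}):k\le h\}\cup\{\mathsf{obl}(a_{i,k}):k\ge h+2\}.$$

If $h'\ge h+2$, then $E_i(h)$ contains $\mathsf{obl}(a_{i,h+2})$ and $E_i(h')$ contains its dual. So a set containing one of $E_i(h),E_i(h')$ blocks every rule whose body contains the other.

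For $I\subseteq\{1,\dots,d\}$ and $p\in\{0,\dots,m\}^d$, put $E(I,p)=\bigcup_{j\in I}E_j(p_j)$. Call $I$ *large* if $|I|\ge d-d/m$. The theory has three kinds of rule.

- *Chain rules.* For all $i$ and all $k<m$,
$$\mathsf{perm}_w(a_{i,k})\Rightarrow\mathsf{obl}(a_{i,k+1}),\qquad\mathsf{obl}(\neg a_{i,k})\Rightarrow\mathsf{obl}(\neg a_{i,k+1}).$$
- *Steering rules.* For all large $I$, all $i\in I$ and all $p$, with $x=p/m$,
$$E(I,p)\Rightarrow\mathsf{obl}(\neg a_{i,1})\quad\text{if }f_i(x)>x_i+\varepsilon,$$
$$E(I,p)\Rightarrow\mathsf{obl}(a_{i,1})\quad\text{if }f_i(x)<x_i-\varepsilon.$$
- *Masking rules.* Whenever $|H|>d/m$ and $|p_j-p'_j|\ge3$ for all $j\in H$, the body $E(H,p)\cup E(H,p')$ has a rule for each of the $2d$ heads $\mathsf{obl}(a_{i,1})$ and $\mathsf{obl}(\neg a_{i,1})$.

Only the steering rules depend on the ordering.

*A correct output reveals the last word.* Let $Y$ be adequate, with at most $d/m$ atoms lacking a lawful option. The set $I$ of blocks in which every atom has a lawful option is large. For $k<m$, Legality and Detachment give

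$$\mathsf{perm}_w(a_{i,k})\in Y\ \Longrightarrow\ \mathsf{obl}(a_{i,k+1}),\ \mathsf{perm}_w(a_{i,k+1})\in Y,\tag{5}$$

$$\mathsf{obl}(\neg a_{i,k})\in Y\ \Longrightarrow\ \mathsf{obl}(\neg a_{i,k+1})\in Y.\tag{6}$$

Let $p_i$ be the number of indices $k$ with $\mathsf{perm}_w(a_{i,k})\notin Y$, and let $x=p/m$. By (5), these indices are $1,\dots,p_i$, and $\mathsf{obl}(a_{i,k})\in Y$ for $k\ge p_i+2$. For $i\in I$ and $k\le p_i$, the lawful option must be $\mathsf{perm}_w(\neg a_{i,k})$. Therefore $E(I,p)\subseteq Y$.

Every masking rule is blocked. Its index set $H$ contains some $j\in I$, and one of its two values at $j$ differs from $p_j$ by at least $2$.

Fix $i\in I$, and consider an unblocked steering rule for block $i$, arising from $I'$ and $x'=p'/m$. Then $|p_j-p'_j|\le1$ for all $j\in I\cap I'$. Hence $\|x-x'\|\le3/m$ and $|x_i-x'_i|\le1/m$. By Lemma 4(1),

$$\big|(f_i(x)-x_i)-(f_i(x')-x'_i)\big|\le(3\lambda+1)/m\le\varepsilon.$$

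If $f_i(x)>x_i+\varepsilon$, it follows that all rules for $\mathsf{obl}(a_{i,1})$ are blocked. Detachment gives $\mathsf{obl}(\neg a_{i,1})\in Y$. Then (6) and Consistency give $x_i=1$, which is impossible since $f_i(x)\le1$.

If $f_i(x)<x_i-\varepsilon$, all rules for $\mathsf{obl}(\neg a_{i,1})$ are blocked. Legality and (5) give $x_i=0$, which is impossible since $f_i(x)\ge0$.

Thus $|f_i(x)-x_i|\le\varepsilon$ for all $i\in I$, and $\|f(x)-x\|\le\varepsilon+1/m\le r/4$. By Lemma 4(3), $u_L\in U(x)$.

*Each query can be answered with six look-ups.* If a query $X$ contains the body of a masking rule, then $N(X)$ contains every possible head of a steering rule. The answer is then independent of the ordering.

Otherwise, take any two pairs $(I,p)$ and $(I',p')$ with $I,I'$ large and $E(I,p),E(I',p')\subseteq X$. At most $d/m$ indices in $I\cap I'$ have $|p_j-p'_j|\ge3$, and at most $2d/m$ indices lie outside $I\cap I'$. So $\|p/m-p'/m\|\le5/m\le r$. All the relevant points are therefore within $r$ of any one of them, and Lemma 4(2) determines $N(X)$.

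*Counting.* Take $\delta\le1/(2m^2)$, so that $\delta n\le d/m$ for large $n$. A procedure making at most $q$ queries yields one that makes at most $Q=6q+2$ look-ups and looks up $u_L$ with probability at least $1/2$.

Choose the ordering uniformly at random, and suppose that $Q<L/4$. Until $u_L$ is looked up, the answers amount to at most $2Q$ links between consecutive words. These links divide the words into the run starting at $u_0$ and at least $L-2Q$ other runs. Each of the other runs is equally likely to be last. So the probability of ever looking up $u_L$ is at most $Q/(L-2Q)<1/2$, a contradiction.

Hence $6q+2\ge L/4$. Since $L=\lfloor e^{d/600}\rfloor$ and $m$ is an absolute constant, $q\ge2^{\delta n}$ for a sufficiently small $\delta$ and all large $n$. ∎

## 6 Discussion

The existence theorem and the hardness results have a common source. Because contrary obligations cancel, one can pass continuously from an obligation to a prohibition while some course of action stays permitted throughout. This lets Brouwer's theorem deliver (PP). A lawful option is also a definite answer drawn from undecided premises, which is what a PURIFY gate demands.

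Governatori and Rotolo object to resolving a conflict *ad hoc*. Theorem 1 meets this concern in part, since it intervenes only in live conflicts and treats symmetric cases alike. Nevertheless, a theory may have several suitable refinements, and the chosen one may justify obligations that the wp-semantics leaves undecided. Also, (PP) concerns a fixed set of facts. Adding the performed act as a fact gives a different theory.

The negative results use only adequacy. They therefore apply to any semantics with Consistency, Legality and Detachment, however the acceptance clause of [1] is repaired. They do not cover semantics that give up one of these conditions.

The theories in Theorem 5 have exponentially many rules, and our $\delta$ is very small. Theorem 3 covers theories of linear size. Its reduction uses one atom per gate, and a gate can fail only if its atom lacks a lawful option. The PCP-for-PPAD conjecture, in the form of [7], says that satisfying all but some constant fraction of the gates is PPAD-hard. Under this conjecture, Theorem 3 also tolerates a constant fraction of exempted atoms. A proof of the conjecture is given in the preprint [8], on which none of our theorems depends.

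## 7 Related Work

The closest work is [1], which builds on the argumentation semantics for Defeasible Logic [9] and on the negative results of [10]. Its guarantee of weak permission in a conflict needs the premises of both obligations to be justified. Refinements retain that guarantee, and Theorem 1 adds one that needs no hypothesis on the theory.

Beirlaen, Heyninck and Straßer [11] also introduce arguments for weak permission, under the grounded semantics. Defeasible Deontic Logic [12] treats weak permission proof-theoretically and efficiently, but it can leave conclusions undecided in loops. We know of no earlier existence theorem or lower bound for (PP) in these settings.

The map $\Phi$ combines the weakest-link principle with the truncated subtraction that Pollock [13] uses for degrees of justification. Gabbay [14] applies Brouwer's theorem to equations on argumentation networks, and the symmetry argument in Theorem 1 is that of Nash [15]. Here the numbers are only a device for obtaining sets of accepted and rejected arguments.

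Pure-Circuit and its hardness are due to Deligkas, Fearnley, Hollender and Melissourgos [3]. Their use of unary coordinates with feedback is also a model for our chain and steering rules. Hiding a path in a Brouwer map goes back to Hirsch, Papadimitriou and Vavasis [5]. Babichenko [16] obtained randomised lower bounds, and Rubinstein [6] used codewords to tolerate errors in a fraction of the coordinates. Lemma 4 is a variant of these constructions in which every output coordinate is controlled by the average change in the input, as the steering rules require.

## 8 Summary

We have shown that the corrected wp-semantics can always be refined so that every act has a lawful option, and that refinements can guarantee no stronger rule-independent requirement on obligations and weak permissions. Computing the improvement is PPAD-complete. In the query model it raises the cost from $O(n^2)$ to $2^{\Theta(n)}$, even when a small constant fraction of the acts is exempted.

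## References

[1] G. Governatori and A. Rotolo. Deontic argumentation. arXiv preprint, 2025.

[2] G. H. von Wright. Deontic logic. *Mind* 60, 1951.

[3] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

[4] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing* 39, 2010.

[5] M. D. Hirsch, C. H. Papadimitriou and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity* 5, 1989.

[6] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*, 2016. arXiv:1606.04550.

[7] A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Fisher markets with approximately optimal bundles and the need for a PCP theorem for PPAD. arXiv:2604.27276, 2026.

[8] OpenAI. The PCP-for-PPAD conjecture: a quasilinear reduction. Preprint, github.com/openai/math, 2026.

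[9] G. Governatori, M. J. Maher, G. Antoniou and D. Billington. Argumentation semantics for defeasible logic. *Journal of Logic and Computation* 14, 2004.

[10] G. Governatori. Weak permission is not well-founded, grounded and stable. arXiv preprint, 2024.

[11] M. Beirlaen, J. Heyninck and C. Straßer. Structured argumentation with prioritized conditional obligations and permissions. *Journal of Logic and Computation* 29, 2019.

[12] G. Governatori, F. Olivieri, A. Rotolo and S. Scannapieco. Computing strong and weak permissions in defeasible logic. *Journal of Philosophical Logic* 42, 2013.

[13] J. L. Pollock. Defeasible reasoning with variable degrees of justification. *Artificial Intelligence* 133, 2001.

[14] D. M. Gabbay. Equational approach to argumentation networks. *Argument and Computation* 3, 2012.

[15] J. Nash. Non-cooperative games. *Annals of Mathematics* 54, 1951.

[16] Y. Babichenko. Query complexity of approximate Nash equilibria. *Journal of the ACM* 63, 2016.
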